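# Nonconvergence of steepest descent with quasi-Newton trial step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone line search of Shi and Shen takes its first trial step from a quasi-Newton model. Its convergence theory assumes that the curvature of this model stays bounded. We determine how far the assumption can be relaxed for the steepest descent direction.

It cannot be dropped for any continuous positive definite secant update. On Rosenbrock's function, suitable initial data lead to a nonstationary limit, although the curvature condition holds at every step. The cause is a local condition on derivatives up to order three. For BFGS on $C^3$ functions, this condition is also necessary apart from its equality cases. For every other member of the convex Broyden class, we give a smooth function on which an open set of initial data fails.

Finally, suppose that the secant equation holds at every step and that $\|B_k\|=O(b_k)$ with $b_k$ nondecreasing. Then $\liminf\|g_k\|=0$ is guaranteed, for functions bounded below with Lipschitz gradient, exactly when $\sum b_k^{-1/3}=\infty$. The corresponding worst-case rate is attained by BFGS in two variables.

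*MSC:* 90C30; 90C53; 65K05

*Keywords:* Unconstrained optimization; Nonmonotone line search; Quasi-Newton update; Counterexample; Convergence rate

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in R^n,\tag{1}$$

and the steepest descent iteration

$$x_{k+1}=x_k-\alpha_kg_k .\tag{2}$$

Here $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. We also write $G=\nabla^2f$ when it exists, $p_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Shi and Shen [19] combined the nonmonotone test of Grippo, Lampariello and Lucidi [10] with a trial step computed from a positive definite matrix $B_k$. For the direction $-g_k$, their rule reads as follows.

*Shi–Shen rule:* Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\delta\in[\frac12,2)$, an integer $M\ge0$, and integers $0\le m(k)\le\min(k,M)$. Put

$$Q_k=g_k^TB_kg_k,\qquad s_k=\delta\|g_k\|^2/Q_k .\tag{3}$$

The step size $\alpha_k$ is the first of $s_k,s_k\beta,s_k\beta^2,\dots$ that satisfies

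$$f(x_k-\alpha g_k)\le\max_{0\le j\le m(k)}f_{k-j}-\sigma\alpha\Big(1-\frac{\delta\alpha}{2s_k}\Big)\|g_k\|^2 .\tag{4}$$

Theorem 3.1 of [19] gives $g_k\to0$ under the usual assumptions on $f$, provided that

$$0<\inf_k Q_k/\|g_k\|^2\le\sup_k Q_k/\|g_k\|^2<\infty .\tag{5}$$

That paper proposes BFGS, DFP or another quasi-Newton formula for $B_k$, and half of its experiments use (2) with BFGS. It does not examine whether these formulae ensure (5), or whether convergence survives without it. Related step sizes are those of Barzilai and Borwein [3] and the approximately optimal step sizes of [13]. Their standard nonconvex analyses confine the trial step to a fixed positive interval [13,18].

The known counterexamples do not settle the question. Those for BFGS [5,7,8,14] and DFP [12] concern the direction $-B_k^{-1}g_k$ and specially constructed objectives. The cycle of the Barzilai–Borwein method in [4] occurs without a line search. The nonstationary limits of the gradient method in [2] occur on a nonsmooth function.

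Unbounded matrices have been studied mainly for trust region methods. Powell [17] allowed $\|B_k\|=O(k)$, and Toint [21] allowed nondecreasing bounds $b_k$ with $\sum1/b_k=\infty$. For $\|B_k\|=O(k^q)$ with $q<1$, the sharp iteration bound is of order $\varepsilon^{-2/(1-q)}$ [9,11]. The matrices in these sharpness examples are prescribed, rather than generated by an update.

Our results use the quantities

$$h=g^TGg,\qquad c=\|Gg\|^2,\qquad \kappa=-\nabla^3f[g,g,g].\tag{6}$$

We call a point a *trap* if $f$ is $C^3$ near it and

$$h=0,\qquad 2c<\kappa<4c\tag{7}$$

there. In particular, $g\ne0$ and $Gg\neq0$ at a trap. We prove the following.

1. Near any trap, every continuous positive definite secant update produces runs with a nonstationary limit (Theorem 3.1). Rosenbrock's function has a trap (Theorem 5.1).
2. For BFGS, the constants 2 and 4 in (7) cannot be improved (Theorem 3.2).
3. For Broyden parameters $0<\phi<\frac34$, an open set of pairs $(x_0,B_0)$ fails on Rosenbrock's function. For $\frac14<\phi\le1$, which includes DFP, every start in a half-plane fails with $B_0=I$ on another explicit function (Theorems 5.1 and 5.2).
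4. If the secant equation holds at every step, the critical growth of $\|B_k\|$ is $k^3$ instead of $k$. For growth $k^q$ with $q<3$, the worst-case iteration count has order $\varepsilon^{-6/(3-q)}$, and actual BFGS matrices attain it (Corollary 4.1).

Section 2 states the algorithm and its basic estimates. Section 3 studies nonstationary limits, and Section 4 the convergence rate. Section 5 treats the two explicit functions, and Section 6 concludes.

## 2. Quasi-Newton trial step sizes

The assumptions on $f$ are those of [19].

(H1): $\inf f>-\infty$.

(H2): $g$ has Lipschitz constant $L$ on an open convex set containing $\{x:f(x)\le f_0\}$.

**Algorithm (G).**

*Step* 0. Choose $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

*Step* 1. Stop if $g_k=0$.

*Step* 2. Compute $x_{k+1}$ from (2)–(4).

*Step* 3. If $p_k^Ty_k>0$, obtain $B_{k+1}$ from the chosen update. Otherwise keep $B_{k+1}=B_k$.

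*Step* 4. Increase $k$ by one and return to Step 1.

We say that a run *jams* if $p_k^Ty_k>0$ for all $k$ and $x_k$ converges to a point where $g\ne0$.

**Remark 2.1.** A jamming run never skips an update. It also never needs the shift that [19] applies when $Q_k\le0$. Our counterexamples are therefore independent of the treatment of nonpositive curvature. Unless stated otherwise, all results hold for every choice of $\beta,\sigma,\delta,M$ and $m(k)$.

Call an update *admissible* if, as long as $p_j^Ty_j>0$ for $j\le k$, the matrix $B_{k+1}$ is symmetric positive definite, depends continuously on $(B_0,x_0,\dots,x_{k+1})$, and satisfies

$$B_{k+1}\succeq y_ky_k^T/p_k^Ty_k .\tag{8}$$

By the Cauchy–Schwarz inequality, (8) follows from positive definiteness and the secant equation $B_{k+1}p_k=y_k$. Thus BFGS, DFP and their usual self-scaling, limited memory and memoryless versions are admissible. So is $B_{k+1}=(\|y_k\|^2/p_k^Ty_k)I$, which gives the short Barzilai–Borwein step. When $y_k^Tg_{k+1}\neq0$, (8) implies

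$$s_{k+1}\le\delta\|g_{k+1}\|^2\,\frac{p_k^Ty_k}{(y_k^Tg_{k+1})^2}.\tag{9}$$

The convex Broyden class [15] consists of the admissible updates

$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{p_k^Ty_k}+\phi\,(p_k^TB_kp_k)\,\zeta_k\zeta_k^T,\tag{10}$$

where $0\le\phi\le1$ and $\zeta_k=y_k/p_k^Ty_k-B_kp_k/p_k^TB_kp_k$. BFGS is $\phi=0$ and DFP is $\phi=1$. Since $p_k=-\alpha_kg_k$, formula (10) gives, with $\|z\|_B^2=z^TBz$,

$$Q_{k+1}=\min_{\theta\in R}\|g_{k+1}-\theta g_k\|_{B_k}^2+\frac{(y_k^Tg_{k+1})^2}{p_k^Ty_k}+\phi Q_k\Big(\frac{y_k^Tg_{k+1}}{y_k^Tg_k}-\frac{g_k^TB_kg_{k+1}}{Q_k}\Big)^2.\tag{11}$$

Because $\sigma<\frac12$, a trial step $\alpha$ at $x=x_k$ passes (4) whenever

$$f(x-\alpha g(x))\le f(x)-\tfrac12\alpha\|g(x)\|^2 .\tag{12}$$

Put $\sigma'=\sigma(1-\delta/2)$ and $F_k=\max_{0\le j\le\min(k,M)}f_{k-j}$.

**Lemma 2.1.** *Let* (H2) *hold. Then $F_k$ is nonincreasing,* (12) *holds at $x_k$ for $0\le\alpha\le1/L$, and*

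$$\alpha_k\ge\min(s_k,\beta/L),\qquad f_{k+1}\le F_k-\sigma'\alpha_k\|g_k\|^2 .\tag{13}$$

*If moreover $B_{k+1}p_k=y_k$ and $\alpha_k\le1/(2L)$, then*

$$\delta/s_{k+1}\le4L+4L^2\alpha_k^2\|B_{k+1}\| .\tag{14}$$

**Proof.** Test (4) gives the second inequality of (13). Hence $F_k$ is nonincreasing and $f_k\le f_0$.

For $\alpha\le1/L$, the Lipschitz bound gives (12) as long as the segment from $x_k$ stays in the open set of (H2). The segment then lies in the closed level set, so it cannot leave that open set. Thus only steps larger than $1/L$ can be rejected, which completes (13).

The secant equation says that $B_{k+1}g_k=-y_k/\alpha_k$. Since $\|y_k\|\le L\alpha_k\|g_k\|$,

$$Q_{k+1}=-\frac{g_k^Ty_k}{\alpha_k}-\frac{2\|y_k\|^2}{\alpha_k}+y_k^TB_{k+1}y_k\le\big(L+L^2\alpha_k^2\|B_{k+1}\|\big)\|g_k\|^2 .$$

Together with $\|g_{k+1}\|\ge\|g_k\|/2$, this proves (14). □

## 3. Failure of global convergence

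Let $f$ be $C^3$ near a point $\bar x$. In this section $c$ and $\kappa$ are evaluated at $\bar x$, and $\bar g=g(\bar x)$, $\bar G=G(\bar x)$. Define

$$\psi(x,\alpha)=\int_0^1g(x)^TG(x-\theta\alpha g(x))\,g(x)\,d\theta,\qquad\psi_k=\psi(x_k,\alpha_k).$$

Then $\psi(x,0)=h(x)$ and $p_k^Ty_k=\alpha_k^2\psi_k$.

**Lemma 3.1.** *Inequality* (12) *holds for all $x$ near $\bar x$ and all small $\alpha>0$. As $(x,\alpha)\to(\bar x,0)$,*

$$\partial_\alpha\psi(x,\alpha)\to\frac\kappa2,\qquad\partial_\alpha h(x-\alpha g(x))\to\kappa-2c,\qquad\frac{g(x-\alpha g(x))-g(x)}\alpha\to-\bar G\bar g .\tag{15}$$

**Proof.** The first assertion follows from the local Lipschitz continuity of $g$. The limits follow by differentiation, using $\nabla h^Tg=2\|Gg\|^2+\nabla^3f[g,g,g]$. □

### 3.1. Arbitrary admissible updates

Let $\bar x$ be a trap, so that $0<\kappa-2c<\kappa/2$. By Lemma 3.1 there are a closed ball $U$ of radius $r$ about $\bar x$ and positive constants $\bar\alpha,\Gamma,\rho_1,\rho_2,\rho_3$ such that

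$$\rho_1<\partial_\alpha h(x-\alpha g(x))<\rho_2<\partial_\alpha\psi(x,\alpha)<\rho_3\tag{16}$$

for $x\in U$ and $0<\alpha\le\bar\alpha$. In the same range we may require (12), $0<\|g(x)\|\le\Gamma$ and $g(x-\alpha g(x))\ne g(x)$. After decreasing $r$, we also have $|h|\le\rho_1\bar\alpha$ on $U$. Put

$$V=\{x\in U:\ h(x)\le0,\ \ \|x-\bar x\|+\Gamma|h(x)|/\rho_1<r\}.$$

For $x\in V$, let $\alpha^-(x)$ be the unique zero of $\psi(x,\cdot)$ in $[0,\bar\alpha]$. Let $\alpha^+(x)$ be the unique zero of $\alpha\mapsto h(x-\alpha g(x))$ there. By (16), these zeros exist, depend continuously on $x$, and satisfy

$$|h(x)|/\rho_3\le\alpha^-(x)\le\alpha^+(x)\le|h(x)|/\rho_1 ,\tag{17}$$

with $\alpha^-(x)<\alpha^+(x)$ when $h(x)<0$. A step strictly between them observes positive curvature, yet ends at a point where $h<0$ again.

If $\alpha^-(x)\le\alpha\le\alpha^+(x)$ and $x'=x-\alpha g(x)$, then $h(x')\le0$ and $|h(x')|\le|h(x)|-\rho_1\alpha$. Hence

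$$x'\in V,\qquad|h(x')|\le(1-\rho_1/\rho_3)\,|h(x)| .\tag{18}$$

The next lemma is a shooting argument in the spirit of Ważewski [22].

**Lemma 3.2.** *Let the update be admissible, and let the initial data depend on a parameter $\lambda$ in an interval $\Lambda$. Suppose that, for some $k\ge0$,*

(i) *$B_0,x_0,\dots,x_k$ are continuous in $\lambda$, and throughout $\Lambda$ we have $x_k\in V$, $h(x_k)<0$ and $p_j^Ty_j>0$ for $j<k$;*

(ii) *$s_k<\alpha^-(x_k)$ for one value of $\lambda$, and $s_k>\alpha^+(x_k)$ for another.*

*Then the run jams for some $\lambda\in\Lambda$, with $x_j\in V$ and $\alpha_j=s_j$ for all $j\ge k$.*

**Proof.** The continuous function $(s_k-\alpha^-(x_k))/(\alpha^+(x_k)-\alpha^-(x_k))$ takes values below 0 and above 1. So there is a compact interval $\Lambda_k\subset\Lambda$ on which it equals 0 at one endpoint $\lambda^-$, equals 1 at the other endpoint $\lambda^+$, and lies in $(0,1)$ in between.

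On $\Lambda_k$ the step $s_k$ is accepted. Hence $x_{k+1}$ is continuous there, and it lies in $V$ by (18). In the interior of $\Lambda_k$ we have $p_k^Ty_k>0$ and $h(x_{k+1})<0$, so (i) holds for $k+1$.

At $\lambda^-$ we have $y_k^Tg_k=0$ and $y_k\ne0$, so $y_k^Tg_{k+1}=\|y_k\|^2>0$. By (9), $s_{k+1}\to0$ as $\lambda\to\lambda^-$. But $\alpha^-(x_{k+1})$ has a positive limit, because $h(x_{k+1})<0$ at $\lambda^-$.

At $\lambda^+$ we have $p_k^Ty_k>0$, so $s_{k+1}$ is continuous and positive there. But $\alpha^+(x_{k+1})\to0$ as $\lambda\to\lambda^+$, because $h(x_{k+1})=0$ at $\lambda^+$.

Thus (ii) also holds for $k+1$ in the interior of $\Lambda_k$. Repeating the argument gives compact intervals with $\Lambda_{j+1}\subset\operatorname{int}\Lambda_j$. For a parameter in their intersection,

$$\alpha^-(x_j)<\alpha_j=s_j<\alpha^+(x_j),\qquad j\ge k .$$

By (17) and (18), the steps tend to zero geometrically. The limit of $x_j$ lies in $U$, where $g\neq0$. □

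**Theorem 3.1.** *Let $\bar x$ be a trap, and fix a neighborhood of it. For all sufficiently large $\gamma$ and every admissible update, the following holds with $B_0=\gamma I$. The starting points whose runs jam inside that neighborhood, with every first trial step accepted, form a set of positive $(n-1)$-dimensional Hausdorff measure.*

**Proof.** Take $U$ inside the neighborhood. Since $\nabla h(\bar x)^T\bar g=2c-\kappa<0$, the set $\{h=0\}$ is locally a $C^1$ hypersurface transversal to $\bar g$. So there are a relatively open piece $\Sigma\ni\bar x$ of it and constants $\ell,\eta>0$ such that

$$\xi+\lambda\bar g\in V,\qquad h(\xi+\lambda\bar g)\le-\eta\lambda\qquad(\xi\in\Sigma,\ 0\le\lambda\le\ell).$$

Suppose that $s_0=\delta/\gamma<\eta\ell/\rho_3$. By (17), Lemma 3.2 applies with $k=0$ to $x_0=\xi+\lambda\bar g$, $\lambda\in(0,\ell]$. Each of these segments therefore contains a jamming start. The orthogonal projection of the set of such starts onto $\bar g^\perp$ contains an open subset of that hyperplane, which proves the claim. □

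**Remark 3.1.** Since $h$ changes sign at a trap, traps survive small $C^3$ perturbations of $f$. Also, the inequalities $\alpha^-(x_j)<s_j<\alpha^+(x_j)$ are strict. So, for every $N$, an open set of starting points remains in $U$ for $N$ iterations.

### 3.2. A converse for BFGS

**Theorem 3.2.** *Let $f\in C^3$ satisfy* (H1) *and* (H2)*. Suppose that Algorithm* (G) *with BFGS generates an infinite sequence with $\liminf\|g_k\|>0$. Then $x_k$ converges to a point at which $h=0$ and $2c\le\kappa\le4c$.*

**Proof.** Let $\|g_k\|\ge\varepsilon>0$ for all $k$. If $\alpha_k>1/L$, then Lemma 2.1 and induction give $f_j\le F_k-\sigma'\varepsilon^2/L$ for all $j>k$. Indeed, a later step of size at most $1/L$ decreases $f$, and a larger one obeys (13). Hence $F_{k+M+1}\le F_k-\sigma'\varepsilon^2/L$.

By (H1), this happens only finitely often. Now (12) gives $\sum\alpha_k\|g_k\|^2<\infty$. Consequently $\sum\alpha_k<\infty$, the iterates converge to some $\bar x$, and $\alpha_k=s_k$ for large $k$ by (13).

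Neither of the following can hold for all large $k$:

(a) $\psi_k\le0$;

(b) $\psi_k\ge\eta\alpha_k$ with a fixed $\eta>0$.

In case (a), $B_k$ is eventually constant, which contradicts $s_k\to0$. In case (b) we use the trace $T_k$ of $B_k$, as in Powell [16]. By (10) and (14), there are constants $C,C'$ such that, for large $k$,

$$T_{k+1}\le T_k+\frac{L^2\|g_k\|^2}{\psi_k}\le T_k+\frac C{s_k}\le(1+C'\alpha_{k-1}^2)\,T_k+C' .$$

So $T_k=O(k)$. Then $s_k\ge\delta/T_k$ is not summable, a contradiction.

Since $\psi_k\to h(\bar x)$, it follows that $h(\bar x)=0$. Lemma 3.1 gives

$$h(x_{k+1})-h(x_k)=(\kappa-2c+o(1))\alpha_k,\qquad\psi_k=h(x_{k+1})+(2c-\kappa/2+o(1))\alpha_k .\tag{19}$$

If $\kappa<2c$, then $h(x_k)$ eventually decreases to 0 and $2c-\kappa/2>0$, which yields (b). If $\kappa>4c$, then $h(x_k)$ eventually increases to 0, which yields (a). □

### 3.3. Open sets of initial data

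Now let $n=2$ and $\phi>0$. Suppose that $h(\bar x)=0$, $c>0$ and $\kappa=(2-a)c$ with $0<a<1$. We follow the scaled variables

$$w_k=(v_k,t_k)=\Big(\frac{s_k}{\alpha_{k-1}},\ \frac{ac\,s_k}{h(x_k)}\Big).$$

On $\Omega=(0,\infty)\times(0,1)$, define $\Phi(v,t)=(v',t')$ by

$$v'=\frac1{\phi\,(v+\mu(t))^2},\qquad t'=\frac{t\,v'}{1-t},\qquad\frac1{\mu(t)}=1+a\Big(\frac1t-\frac12\Big).\tag{20}$$

**Lemma 3.3.** *Let $K\subset\Omega$ be compact. Suppose that $x_{k-1}$ and $x_k=x_{k-1}-\alpha_{k-1}g_{k-1}$ lie within $r$ of $\bar x$, that $B_k$ is positive definite with $B_kp_{k-1}=y_{k-1}$, and that $w_k\in K$. If $r$ is small, then $\alpha_k=s_k$ and $p_k^Ty_k>0$. For the update* (10)*, uniformly as $r\to0$,*

$$h(x_{k+1})=(1-t_k+o(1))\,h(x_k),\qquad w_{k+1}=\Phi(w_k)+o(1).\tag{21}$$

**Proof.** The positive numbers $\alpha_{k-1}$, $s_k$ and $h(x_k)$ are comparable and tend to zero. Hence $s_k$ is accepted and $Q_k\to\infty$. Lemma 3.1 gives the first relation of (21), and also

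$$\psi_k=c\alpha_k\big(1/\mu(t_k)+o(1)\big)>0 .$$

Since $y_k^Tg_k=-\alpha_k\psi_k$,

$$\frac{y_k^Tg_{k+1}}{y_k^Tg_k}=1-\frac{\|y_k\|^2}{\alpha_k\psi_k}=1-\mu(t_k)+o(1).$$

The second term of (11) is $\psi_k$ times the square of this ratio, so it is bounded.

The vectors $\bar g$ and $\bar G\bar g$ form an orthogonal basis of $R^2$. By (15), $y_k=(v_k+o(1))y_{k-1}+o(1)g_{k-1}$, with scalar coefficients. Therefore

$$g_{k+1}=(1+v_k+o(1))\,g_k+O(1)\,g_{k-1}.$$

The secant equation gives $\|g_{k-1}\|_{B_k}^2=\psi_{k-1}=O(1)$. So the first term of (11) is bounded. By the Cauchy–Schwarz inequality, $g_k^TB_kg_{k+1}/Q_k=1+v_k+o(1)$.

Thus $Q_{k+1}/Q_k=\phi(v_k+\mu(t_k))^2+o(1)$. Since $\|g_{k+1}\|/\|g_k\|\to1$, the second relation of (21) follows. □

**Lemma 3.4.** *For every $\phi\in(0,\frac34)$ there is $a=a(\phi)\in(0,\frac15)$ for which $\Phi$ has an asymptotically stable cycle of period two in $\Omega$.*

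**Proof.** For $\mu_1\in[\frac89,1]$, let $z\in(0,\frac19)$ solve $9z/(1+z\mu_1)^2=\phi$. On $[0,\frac19]$ the left side increases from 0 to at least $0.81$. So $z$ is unique and continuous in $\mu_1$. Put

$$\mu_0=\frac{1+z\mu_1}3-\frac z9\in\Big(\frac13,1\Big),\qquad a=\frac{8z}{9+5z}\Big(\frac1{\mu_0}-1\Big)\in\Big(0,\frac8{43}\Big).$$

The continuous map $\mu_1\mapsto(1+a(5+z)/8)^{-1}$ sends $[\frac89,1]$ into itself. Take $\mu_1$ to be a fixed point, and put

$$w^{(0)}=\Big(\frac z9,\frac{8z}{9(1+z)}\Big),\qquad w^{(1)}=\Big(\frac1z,\frac8{9+z}\Big).$$

Writing $w^{(i)}=(v^{(i)},t^{(i)})$, we have $\mu(t^{(i)})=\mu_i$. Substitution in (20) shows that $\Phi$ exchanges the two points.

In the coordinates $(\log v,\log t)$, the Jacobian of $\Phi$ is

$$\begin{pmatrix}-A&-C\\-A&D-C\end{pmatrix},\qquad A=\frac{2v}{v+\mu},\quad C=(2-A)\frac{1-\mu}{1-t/2},\quad D=\frac1{1-t},$$

where $(1-\mu)/(1-t/2)=a\mu/t\in(0,1)$. At the two points,

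$$A_0=\frac{2z}{3(1+z\mu_1)},\quad A_1=\frac2{1+z\mu_1},\quad D_0=\frac{9(1+z)}{9+z},\quad D_1=\frac{9+z}{1+z}.$$

The product of the two Jacobians has determinant $\Delta=9A_0A_1=4\phi/3\in(0,1)$ and trace

$$T=\Delta/9+\big[9-C_0(D_1-A_1)\big]+C_1(A_0+C_0-D_0).\tag{22}$$

To estimate $T$, write

$$C_0=\frac43\Big(1-\frac{A_0}2\Big)\Big(1-z\Big(\frac{\mu_1}2-\frac16\Big)\Big)\Big(1+\frac{4z}{9+5z}\Big).$$

The three factors in parentheses lie in $[1-\frac z3,1-\frac{3z}{10}]$, $[1-\frac z3,1-\frac{5z}{18}]$ and $[1+\frac{2z}5,1+\frac{4z}9]$, respectively. Hence

$$1.28<\tfrac43\big(1-\tfrac z3\big)\le C_0\le\tfrac43 .$$

Next, $0\le A_1-2/(1+z)\le\frac2{81}$ and $6.4\le(7+z)/(1+z)\le7$, so $6.37\le D_1-A_1\le7$. The bracket in (22) therefore lies in $[-\frac13,0.85]$.

Finally, $0<C_1\le2-A_1\le0.2$, $A_0<0.08$ and $1\le D_0\le1.1$. So the last term of (22) lies in $(0,0.09)$.

Thus $|T|<1+\Delta$. Together with $0<\Delta<1$, this puts both eigenvalues in the open unit disc. □

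From now on, $J$ denotes rotation of the plane through a right angle.

**Theorem 3.3.** *Let $n=2$ and $0<\phi<\frac34$. Suppose that $f$ is $C^3$ near a point $\bar x$ at which $h=0$, $c>0$ and $\kappa=(2-a(\phi))c$. Then Algorithm* (G) *with the update* (10) *jams for a nonempty open set of pairs $(x_0,B_0)$, with every first trial step accepted.*

**Proof.** By Lemma 3.4, the cycle has a compact neighborhood $K\subset\Omega$ with $\Phi(K)\subset\operatorname{int}K$. Fix $r$ so small that $g\ne0$ within distance $r$ of $\bar x$, and that the hypotheses of Lemma 3.3 imply

$$w_{k+1}\in\operatorname{int}K,\qquad0<h(x_{k+1})\le\rho h(x_k),\qquad\|p_k\|\le Ch(x_k),$$

with constants $\rho<1$ and $C$. By induction, a run jams whenever its first step satisfies

$$\alpha_0=s_0,\quad p_0^Ty_0>0,\quad w_1\in\operatorname{int}K,\quad\max\Big(\|x_0-\bar x\|,\|x_1-\bar x\|,\frac{Ch(x_1)}{1-\rho}\Big)<\frac r2 .$$

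For small $r$ these conditions are open in $(x_0,B_0)$, since all small trial steps near $\bar x$ are accepted. It remains to satisfy them once.

Since $\nabla h(\bar x)^T\bar g=ac>0$, there are points $x_{-1}$ arbitrarily near $\bar x$ with $h(x_{-1})>0$. Put $\alpha_{-1}=t^{(0)}h(x_{-1})/(ac)$ and $x_0=x_{-1}-\alpha_{-1}g_{-1}$. Then $p_{-1}^Ty_{-1}>0$. For every $W>0$, the matrix

$$B_0=\frac{y_{-1}y_{-1}^T}{p_{-1}^Ty_{-1}}+W(Jg_{-1})(Jg_{-1})^T$$

is positive definite and maps $p_{-1}$ to $y_{-1}$.

As in Lemma 3.3, the first summand makes a bounded contribution to $Q_0$. Also $g_0^TJg_{-1}=y_{-1}^TJg_{-1}\neq0$ by (15). So we can choose $W>0$ with $s_0=v^{(1)}\alpha_{-1}$. Then $w_0\to w^{(1)}$ as $x_{-1}\to\bar x$, and Lemma 3.3 with $k=0$ gives the required conditions. □

## 4. Convergence rate

Some restriction on $B_k$ is therefore necessary. Let $1=b_0\le b_1\le\cdots$. For arbitrary matrices one needs $\sum1/b_k=\infty$, as is seen by taking $B_k=b_kI$ on a function that is linear on a large ball. The secant equation permits much faster growth.

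### 4.1. Upper bound

**Theorem 4.1.** *Let* (H1) *and* (H2) *hold, and let $N>M+1$. Suppose that $B_kp_{k-1}=y_{k-1}$ and $\|B_k\|\le Lb_k$ for $1\le k<N$. With $\theta=\min(\delta/5,\beta)$,*

$$\min_{k<N}\|g_k\|^2\le\frac{(M+2)\,L\,(f_0-\inf f)}{\sigma'\theta\sum_{k=M+1}^{N-1}b_k^{-1/3}} .\tag{23}$$

*In particular, an infinite run has $\liminf\|g_k\|=0$ if the secant equation always holds, $\|B_k\|=O(b_k)$ and $\sum b_k^{-1/3}=\infty$.*

**Proof.** Put $e_k=b_k^{-1/3}$ and $\varepsilon=\min_{k<N}\|g_k\|$, and assume $\varepsilon>0$. We claim that

$$f_{k+1}\le F_{k-1}-\sigma'\theta e_k\varepsilon^2/L,\qquad1\le k<N .\tag{24}$$

If $\alpha_k\ge\theta e_k/L$, this follows from (13).

Suppose instead that $\alpha_k<\theta e_k/L$. Then $\alpha_{k-1}>e_k/(2L)$. Otherwise (14) would give $\delta/s_k\le5L/e_k$, and (13) would give $\alpha_k\ge\theta e_k/L$. Also $f_{k+1}\le f_k$, because $\alpha_k\le1/L$. Applying (13) to step $k-1$ now proves (24).

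As is usual for nonmonotone searches [6,19], we take the maximum over a window. For $M+1\le k<N$ this gives

$$F_{k+1}\le F_{k-M-1}-\sigma'\theta e_k\varepsilon^2/L .$$

Summation over $k$ yields (23). The last assertion follows after enlarging $L$. □

### 4.2. Lower bound

We first construct the run and then the function, as Mascarenhas did in [14]. We use Whitney's extension theorem in the following form [20, Chapter VI, Theorem 4].

*Let $f$ and $g$ be given on a closed set $E\subset R^2$. Suppose that $|f|\le K$, $\|g\|\le K$, and*

$$\|g(x)-g(x')\|\le K\|x-x'\|,\qquad|f(x)-f(x')-g(x')^T(x-x')|\le K\|x-x'\|^2$$

*on $E$. Then $f$ has a $C^1$ extension to $R^2$ whose gradient equals $g$ on $E$. Its supremum norm and the Lipschitz constant of its gradient are at most an absolute constant times $K$.*

**Theorem 4.2.** *There is an absolute constant $L_*$ with the following property. If $S=\sum_{k\ge0}b_k^{-1/3}<\infty$, then there is $f:R^2\to R$, with $|f|\le L_*$ and $L_*$-Lipschitz gradient, on which the BFGS run from $x_0=0$, $B_0=I$ jams and satisfies*

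$$\|B_k\|\le L_*b_k,\qquad\|g_k\|^2\ge\frac1{2S}\qquad\text{for all }k .$$

**Proof.** The proof has three parts.

*The run.* Put $a_k=b_k^{-1/3}/10$ and $g_0=(-1,0)^T$. We always take $\alpha_k=s_k$, so $\alpha_0=\delta$. We prescribe

$$g_{k+1}=(1-\mu)g_k+tJg_k,$$

with $0<\mu\le\frac1{10}$ and $t$ chosen at each step so that $\alpha_{k+1}\in\{a_{k+1},\delta\}$. Then $p_k^Ty_k=\alpha_k\mu\|g_k\|^2>0$.

The BFGS determinant formula [15] gives

$$\det B_{k+1}=\frac{p_k^Ty_k}{p_k^TB_kp_k}\det B_k=\frac\mu\delta\det B_k\le1 .$$

In two dimensions, the first two terms of (10) add up to $(\det B_k/Q_k)(Jg_k)(Jg_k)^T$. This matrix has norm $\omega_k=\alpha_k\det B_k/\delta\le1$. Consequently

$$\frac\delta{s_{k+1}}=\frac{(\mu^2+t^2-\mu)^2/(\alpha_k\mu)+\omega_kt^2}{(1-\mu)^2+t^2},\qquad\|B_{k+1}\|\le\frac{\mu^2+t^2}{\alpha_k\mu}+1 .\tag{25}$$

If $\|g_k\|\le1$, we make a *turn*. Write $a=a_{k+1}\le\alpha_k$, and take $t=\pm a$ and $\mu=\nu a^5/\alpha_k$ with $\nu\in[\frac14,4]$. Then $\mu\le4a^4$, so $1\le(1-\mu)^2+a^2\le1+a^2$. By (25),

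$$\frac{a\delta}{s_{k+1}}=\frac{\nu^{-1}\big(1-\mu(1-\mu)/a^2\big)^2+\omega_ka^3}{(1-\mu)^2+a^2}.$$

The right side exceeds 2 at $\nu=\frac14$ and is below $\frac12$ at $\nu=4$. Choose $\nu$ so that it equals $\delta$. Then

$$s_{k+1}=a_{k+1},\qquad\|B_{k+1}\|\le5a^{-3}=5000\,b_{k+1}.$$

A turn rotates the gradient by at most $0.11$. Choose the sign of $t$ so that the angle between $g_{k+1}$ and $g_0$ stays at most $0.11$.

If $\|g_k\|>1$, we *brake*, taking $t=0$ and $\mu=\alpha_k$. By induction the previous step was a turn, so $\alpha_k=a_k$ and $\|g_k\|\le e^{a_k^2/2}$. Hence

$$0.9\le\|g_{k+1}\|\le e^{-a_k/2}<1,$$

and the next step is again a turn. By (25), $s_{k+1}=\delta$ and $\|B_{k+1}\|\le2$.

*Its length.* We have shown that $0.9\le\|g_k\|\le1.01$ for all $k$. If $k<k'$ are consecutive brakes, the turns between them raise the gradient norm from at most $e^{-a_k/2}$ to above 1. Hence $\sum_{j=k+2}^{k'}a_j^2>a_k$. Since $a_j\le a_k$, this gives $\sum_{j=k+2}^{k'}a_j>1$.

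So there are at most $1+S/10$ brakes. A step of size $\delta$ occurs only at $k=0$ and immediately after a brake. Since $S\ge1$,

$$\sum\alpha_k\le S/10+2(2+S/10)\le5S .$$

In particular, $x_k$ converges.

*The function.* Put $f_0=0$ and $f_{k+1}=f_k+g_k^Tp_k$. Then $|f_k|\le6S$, and every step satisfies (12).

Both kinds of step have $\|y_k\|\le2\|p_k\|$. The angle bound gives $\sum_{i\le k<j}\|p_k\|\le2\|x_j-x_i\|$. For $i<j$ and $l\in\{i,j\}$, it follows that $\|g_j-g_i\|\le4\|x_j-x_i\|$ and

$$|f_j-f_i-g_l^T(x_j-x_i)|=\Big|\sum_{i\le k<j}(g_k-g_l)^Tp_k\Big|\le8\|x_j-x_i\|^2 .$$

Replace $(x_k,g_k,f_k)$ by $(x_k/\sqrt S,\,g_k/\sqrt S,\,f_k/S)$. This changes neither $B_k$, nor $s_k$, nor these two inequalities. After adding the limit point, Whitney's theorem applies with $K=8$. On the resulting function, Algorithm (G) reproduces the rescaled run, and $\|g_k\|^2\ge0.81/S$. □

**Corollary 4.1.** *Fix $q\ge0$ and the line search parameters. Consider BFGS runs on functions with $|f|\le L_*$ and $L_*$-Lipschitz gradient. Let $N(\varepsilon)$ be the supremum of those $N$ for which some run has $\|g_k\|>\varepsilon$, $\|B_k\|\le L_*(k+1)^q$ and $p_k^Ty_k>0$ for all $k<N$. As $\varepsilon\to0$,*

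$$N(\varepsilon)=\Theta\big(\varepsilon^{-6/(3-q)}\big)\ \text{ if }q<3,\qquad\log N(\varepsilon)=\Theta(\varepsilon^{-2})\ \text{ if }q=3 .$$

*If $q>3$, then $N(\varepsilon)=\infty$ for small $\varepsilon$.*

**Proof.** The upper bounds follow from (23). For the lower bounds, apply Theorem 4.2 with $b_k=(k+1)^q$ for $k<N$ and $b_k=8b_{k-1}$ for $k\ge N$. Then $S\le1+\sum_{k=1}^Nk^{-q/3}$. □

## 5. Test problems

Both functions in this section satisfy (H1) and (H2) for every $x_0$. The results are exact and do not rely on computer experiments. We write $x=(u,v)$.

### 5.1. Rosenbrock's function

Let $f=100(v-u^2)^2+(1-u)^2$. Its only stationary point is the minimizer $(1,1)$.

**Lemma 5.1.** *There is a continuous arc on which $h=0$, $c>0$ and $\partial f/\partial u<0$, and on which $\kappa/c$ takes every value in $[1,2.9]$. Its endpoint with $u=\frac12$ is a trap.*

**Proof.** Put $\omega=200(v-u^2)-1$. The gradient has components $g^{(1)}=-2(1+u\omega)$ and $g^{(2)}=1+\omega$. With $e=g^{(2)}-2ug^{(1)}$, differentiation gives

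$$h=200e^2-2\omega(g^{(1)})^2,\qquad\kappa=1200\,e\,(g^{(1)})^2,\qquad(Gg)^{(2)}=200e .$$

For $u\in[\frac14,\frac12]$, consider the equation

$$P=2u+\frac1{2u}-\frac{1-u}{2u(1+100uP^2)} .$$

For $P\in[1.9,2.5]$, the last fraction and the absolute value of its $P$-derivative are below $0.02$. So the right side is a contraction of this interval into itself, and there is a continuous solution $P(u)$.

Define the arc by $\omega=100P(u)^2$. On it $g^{(2)}=(P-2u)|g^{(1)}|$ and $e=P|g^{(1)}|$, so $h=0$. Since $Gg\perp g$, we obtain $c=(200e)^2(1+(P-2u)^2)>0$ and

$$\frac\kappa c=\frac{6uP+0.06/P}{1+(P-2u)^2}.$$

At $u=\frac14$ we have $2.48<P<2.5$, so $\kappa/c<1$. At $u=\frac12$ we have $1.98<P<2$, so $2.9<\kappa/c<3.1$. □

This trap is close to $(0.5,2.25)$, where $\|g\|$ is about 566.

**Theorem 5.1.** *Apply Algorithm* (G) *to Rosenbrock's function.*

(a) *For every admissible update and $B_0=\gamma I$ with $\gamma$ sufficiently large, the jamming starting points have positive one-dimensional Hausdorff measure.*

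(b) *If $\sigma<\frac14$ and $\beta\le\frac12$, every admissible update also has a jamming run with $B_0=I$.*

(c) *For the update* (10) *with $0<\phi<\frac34$, the run jams for a nonempty open set of pairs $(x_0,B_0)$.*

**Proof.** Parts (a) and (c) follow from Lemma 5.1 and Theorems 3.1 and 3.3.

For (b), let $\bar x$ be the trap. Take the segment $x_1=(u_1,v_1)=\bar x+\lambda\bar g$, $0\le\lambda\le\ell$, from the proof of Theorem 3.1, short enough that $g^{(1)}<0$ on it. We reach this segment in one step from far away.

Let $\alpha=\epsilon^2=\delta\beta^j$ with $j$ large, and put $x_0=(Z/\epsilon,v_0)$. The equation $x_0-\alpha g(x_0)=x_1$ becomes

$$v_0=\frac{v_1-200Z^2}{1-200\epsilon^2},\qquad Z-\epsilon u_1=\frac{400Z(Z^2-\epsilon^2v_1)}{1-200\epsilon^2}+2\epsilon^2(Z-\epsilon).$$

At $\epsilon=0$, the second equation has the simple root $Z=\frac1{20}$. For large $j$ it therefore has a solution that is continuous in $\lambda$ and tends uniformly to $\frac1{20}$. With $u_0=Z/\epsilon$, this gives

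$$f_0=(100+o(1))u_0^4,\qquad\alpha\|g_0\|^2=\|x_0-x_1\|^2/\alpha=(4+o(1))f_0 .$$

Since $f_1=O(1)$ and $4\sigma<1$, the step $\alpha$ passes (4).

An earlier trial step has the form $\theta\alpha$ with $\theta\ge2$, and it leads to $x_1-(\theta-1)(x_0-x_1)$. The value of $f$ there is $(1+o(1))(\theta-1)^4f_0$, uniformly in $\theta$. Acceptance would require a value at most $(1-8\sigma'+o(1))f_0$. All earlier trials are thus rejected, and $\alpha_0=\alpha$.

Finally,

$$p_0^Ty_0=(1+o(1))u_0^2/\alpha>0,\qquad y_0^Tg_1=-\big(g^{(1)}(x_1)+o(1)\big)u_0/\alpha .$$

So $s_1=O(\alpha)$ by (9). Fix $j$ so large that $s_1<\alpha^-(x_1)$ at $\lambda=\ell$. As $\lambda\to0$, $s_1$ has a positive limit and $\alpha^+(x_1)\to0$. Lemma 3.2 applies on $(0,\ell]$ with $k=1$. □

**Remark 5.1.** The extended Rosenbrock function is Problem 6 of [19]. It also has a trap, obtained by setting all further variables equal to 1. Moreover, BFGS with $B_0=\gamma I$ on $f$ has the same iterates as BFGS with $B_0=I$ on $f/\gamma$. Hence the gradient variant tested in [19], with $B_0=I$, $\sigma=0.38$, $\beta=0.618$ and $\delta=1$, jams from suitable starting points on every sufficiently small positive multiple of that problem.

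### 5.2. The angle function

Let $\chi$ be a $C^\infty$ function equal to 0 for $u\le\frac12$ and to 1 for $u\ge1$. Put $f=\chi(u)\arctan(v/u)$, with $f=0$ for $u\le\frac12$. This function and each of its derivatives are bounded. For $u>1$ it is a classical solution of Aronsson's equation $h\equiv0$ [1].

**Theorem 5.2.** *Let $\frac14<\phi\le1$ and $K=20\phi/(4\phi-1)$. On this function, Algorithm* (G) *with the update* (10) *and $B_0=I$ jams from every $x_0=(u_0,v_0)$ with $u_0>4K$. It also jams for all pairs $(x_0,B_0)$ near such a pair. For DFP, $u_0\ge27$ suffices.*

**Proof.** Identify $R^2$ with the complex plane, so that $g(x)=ix/|x|^2$ for $u>1$. Put

$$\tau_k=s_k/|x_k|^2=\delta\|g_k\|^4/Q_k .$$

Suppose that $\tau_k\le1$ and that $x_k$ and $x_k(1-i\tau_k)$ lie in $\{u>1\}$. The trial step decreases $f$ by $\arctan\tau_k\ge\tau_k/2$, so it is accepted. Then

$$x_{k+1}=x_k(1-i\tau_k),\qquad g_{k+1}=g_k/(1+i\tau_k).$$

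It follows that $p_k^Ty_k>0$ and $y_k^Tg_{k+1}=0$. By (11),

$$Q_{k+1}\ge\phi\,(g_k^TB_kg_{k+1})^2/Q_k .$$

For $k=0$ and $B_0=I$, this gives $\tau_1\le\tau_0/\phi<4\tau_0$. For $k\ge1$, put $\rho=\tau_k/\tau_{k-1}$. We have

$$(1+\tau_k^2)g_{k+1}=(1+\rho)g_k-\rho g_{k-1},\qquad g_k^TB_kg_{k-1}=-g_k^Ty_{k-1}/\alpha_{k-1}=0 .$$

Hence $Q_{k+1}\ge\phi(1+\rho)^2Q_k/(1+\tau_k^2)^2$. Since $\|g_{k+1}\|^4=\|g_k\|^4/(1+\tau_k^2)^2$,

$$\tau_{k+1}\le\frac{\tau_k}{\phi(1+\rho)^2}\le\frac{\tau_{k-1}}{4\phi}.$$

Also $\tau_0<2/|x_0|^2$. Every partial sum of the $\tau_k$ is therefore at most $K\tau_0\le1/(2|x_0|)$, and

$$|x_{k+1}-x_0|\le|x_0|\big(e^{\tau_0+\dots+\tau_k}-1\big)\le1 .$$

By induction, the suppositions hold at every step. The iterates converge to a point of $\{u>1\}$, where $g\neq0$.

The choice $B_0=I$ was used only to obtain $\tau_0<2/|x_0|^2$ and $\tau_1<4\tau_0$. Both inequalities persist for nearby initial data. □

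## 6. Conclusions and future research

For the steepest descent direction, hypothesis (5) in the convergence theorem of Shi and Shen cannot be removed by any admissible update, even on Rosenbrock's function. When the secant equation holds at every step, it can be replaced by the growth condition $\sum b_k^{-1/3}=\infty$, with the conclusion $\liminf\|g_k\|=0$. Within nondecreasing bounds on $\|B_k\|$, this condition and the dependence of (23) on $N$ are sharp, already for BFGS.

The failures have a simple remedy. If $B_k$ is rescaled whenever necessary to keep $s_k$ in a fixed compact subinterval of $(0,\infty)$, then (5) holds and the theorem of [19] applies. Checking only that $p_k^Ty_k>0$ is not enough.

Two questions remain open here. We have not determined whether BFGS can jam on a set of positive Lebesgue measure for an analytic objective. Nor have we determined whether Theorem 5.1(c) extends to $\frac34\le\phi\le1$. The determinant $4\phi/3$ in Lemma 3.4 shows that such an extension needs a different attractor or a finer argument.
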